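# The Minimax Rate of Privacy-Preserving RLHF via Multiscale Reward Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are aligned on preference records whose prompts, responses and labels can all be sensitive. We ask how much KL-regularized value must be lost when whole records are protected by differential privacy and the reward is linear. The bounds of Cho and Sun (2026) leave a small-sample regime open. Once the conditioning of the features is tracked, they also differ by powers of the dimension elsewhere. We determine the minimax suboptimality gap up to logarithmic factors, jointly in the sample size, privacy budget, dimension, smallest feature eigenvalue, regularization parameter and coverage coefficient. The upper bound holds at every sample size, permits degenerate features, and requires coverage of the optimal policy only. It improves the earlier bound by at least the product of dimension and coverage. A single private release attains it for all regularization and coverage levels.

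## 1 Introduction

Reinforcement learning from human feedback (RLHF) improves a reference policy using comparisons between pairs of responses. Each training record contains a user's prompt, so protecting the preference label alone does not protect the user. Tuple-level differential privacy (DP) protects the entire record.

Cho and Sun (2026) proposed spending the whole privacy budget on a reward model and obtaining the policy by post-processing. Consider $n$ records, a $d$-dimensional linear reward and regularization parameter $\eta$, and write $m=n\varepsilon$. Their main theorem bounds the suboptimality gap by $\widetilde O(\eta d/n+\eta d/m^2)$. For fixed $\eta$, their lower bound is $\max\{d/n,\min(1/m,d/m^2)\}$. They leave the regime $m\lesssim d$ open.

Their upper bound suppresses a coverage coefficient $C$ and the smallest eigenvalue $\lambda$ of the feature-difference covariance. With these restored, their proof gives

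$$
\widetilde O\Big(\eta\,Cd\,\Big\{\frac1{\lambda n}+\frac1{(\lambda m)^2}\Big\}\Big).\tag{1}
$$

Normalized features force $\lambda\le 1/(2d)$, so $\lambda$ cannot stay fixed as $d$ grows. The dependence on dimension is therefore unresolved even for large samples. So is the dependence on $\eta$ and $C$. This paper determines all of these.

### 1.1 Our Contributions

- **Methodology.** We keep the decoupled design and replace the reward learner. A private pilot controls the probability of an error of each size. A private second-order correction then controls the error in every fixed direction. Neither step uses $\eta$ or $C$.

- **Theory.** For $d\ge2$, $0\le\lambda\le1/(4d)$, $2\le C\le1+e^{\eta B/2}$ and $0<\delta\le\varepsilon\le1$, where $B$ bounds reward differences, the minimax gap is, up to logarithmic factors,

$$
\max\Big\{\min\big(\eta M_{\rm s},\sqrt{M_{\rm s}}\big),\ \min\big(\eta M_{\rm p},A_{\rm p}\big)\Big\},\tag{2}
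$$

$$
\begin{aligned}
M_{\rm s}&=\min\Big\{1,\ \sqrt{\frac Cn},\ \frac{Cd}n,\ \frac1{\lambda n}\Big\},\\
M_{\rm p}&=\min\Big\{1,\ \Big(\frac Cm\Big)^{2/3},\ \frac{C\sqrt d}m,\ \frac{Cd}{\lambda m^2},\ \frac1{(\lambda m)^2}\Big\},\\
A_{\rm p}&=\min\Big\{1,\ \Big(\frac Cm\Big)^{1/3},\ \frac{Cd}m,\ \frac1{\lambda m}\Big\}.
\end{aligned}
$$

- **Consequences.** The factor $Cd$ can be deleted from (1), even without any coverage assumption. For fixed $\eta$, the privacy term in the open regime $1\le m\lesssim d$ is $m^{-2/3}$. Protecting whole records has the same minimax rate as protecting only labels in the central model.

The general procedure is not computationally efficient. For fixed $\eta$, the setting of Cho and Sun, we also attain the optimal rate in polynomial time.

### 1.2 Related Work

**KL-regularized policy learning.** H. Zhao et al. (2025) established fast non-private rates. Q. Zhao et al. (2026) treated single-policy coverage. Ji et al. (2026) found the tabular rate across regularization levels, which is the analogue of the $Cd/n$ branch of (2). Our hard instances borrow from Q. Zhao et al. the device of a rare action with a compensating reward shift. The effective sample size $n/C$ also appears in regression under covariate shift (Ma et al., 2023).

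**Private alignment.** Chowdhury et al. (2024) study private estimation of the reward parameter. Wu et al. (2025) and Weng et al. (2026) give policy guarantees for locally privatized labels. Zhou et al. (2025) also protect whole records, with a privacy term of order $m^{-1/2}$ for unregularized value and finite policy classes. The closest work is Cho and Sun (2026).

**Private regression.** Arora et al. (2022) obtained the privacy term $\min\{m^{-2/3},\sqrt d/m\}$ for the excess risk of smooth generalized linear models. Our rate contains this term when $\eta$ is fixed and $\lambda=0$. Chen et al. (2025) characterize private linear regression up to powers of $d$. They show that absolute and squared errors behave differently under privacy, and they use improper estimators for dimension-free rates. The policy problem requires sharp powers of $d$ for every loss between these two, under a change of measure that depends on the data.

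**Techniques.** Our pilot combines four existing ideas:

- random projection followed by private selection (Nguyen et al., 2020);
- private pairwise tests (Bun et al., 2019);
- restricting a test to where two predictors disagree (Amortila et al., 2024);
- aggregation across scales in the manner of Lepski (1991).

The correction follows higher-order debiasing with independent estimates (Robins et al., 2008; Koltchinskii and Li, 2023). As in Brown et al. (2024), we analyze clipped gradient descent by showing that clipping does not occur. The lower bound is a private Assouad argument (Acharya et al., 2021).

### 1.3 Paper organization and notation

Section 2 gives background, Section 3 the method, and Section 4 the results. Section 5 discusses limitations. The Supplementary Materials contain the proofs.

The letter $K$ denotes positive constants that depend only on $B$ and may change between occurrences. The notation $\widetilde O$ also hides powers of $\log(nC/(\delta\rho))$, where $\rho$ is a failure probability. We write $\|v\|_M^2=v^\top Mv$, let $\operatorname{clip}_a$ be projection onto $[-a,a]$, and set $1/0=\infty$. For a batch of $N$ records, $P_N$ is the batch average and $\|h\|_N^2=P_Nh^2$.

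## 2 Preliminaries

### 2.1 Reinforcement Learning from Human Feedback

Contexts follow an unknown law $d_0$. The action set is finite, of any size. The reference policy $\pi_0$ and feature map $\phi$ are public, and the reward is $r^*=\langle\theta^*,\phi\rangle$. If $\|\phi\|\le L$ and $\|\theta^*\|\le R$, rescaling lets us assume $\|\phi\|\le1/2$ and $\|\theta^*\|\le B=2LR$.

A record is $(x,a,a',y)$, with $y=1$ if $a$ is preferred and $y=0$ otherwise. Put

$$z=\phi(x,a)-\phi(x,a'),\qquad f^*(z)=\langle\theta^*,z\rangle .$$

The Bradley–Terry model states that $\mathbb P(y=1\mid x,a,a')=\sigma(f^*(z))$, where $\sigma(t)=1/(1+e^{-t})$. Let $P$ be the law of $z$, let $\Sigma=\mathbb E zz^\top$, and let $\kappa=\sigma'(B)$.

The regularized value is

$$V_\eta(\pi;r)=\mathbb E_{x\sim d_0}\Big[\mathbb E_{a\sim\pi(\cdot|x)}r(x,a)-\eta^{-1}\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_0(\cdot|x)\big)\Big].$$

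Its maximizer for $r^*$ is the Gibbs policy $\pi^*\propto\pi_0e^{\eta r^*}$. Substituting this form gives

$$
\Delta_\eta(\pi):=V_\eta(\pi^*;r^*)-V_\eta(\pi;r^*)=\eta^{-1}\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)\big).\tag{3}
$$

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta$$

for all events $E$ and all datasets differing in one record. We take $0<\varepsilon\le1$ throughout and use two standard mechanisms.

- **Exponential mechanism** (McSherry and Talwar, 2007). If replacing one record changes each score $U(f)$ by at most $2/N$, sampling $f$ with probability proportional to $e^{-N\varepsilon U(f)/4}$ is $(\varepsilon,0)$-DP.
- **Gaussian composition** (Bun and Steinke, 2016). Release $T$ adaptively chosen vectors of Euclidean sensitivity $s$, each with Gaussian noise of coordinate variance $\frac92Ts^2\log(e/\delta)/\varepsilon^2$. This is $\varrho$-zero-concentrated DP with $\varrho=\varepsilon^2/(9\log(e/\delta))$. It is therefore $(\varepsilon,\delta)$-DP, since $\varrho+2\sqrt{\varrho\log(1/\delta)}\le\varepsilon$.

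## 3 Proposed Method

### 3.1 Motivation: Reward Errors at Different Scales

At a context where two actions are nearly tied, a reward error of size $\tau$ costs about

$$\psi(\tau)=\min\{\eta\tau^2,\tau\}.$$

Mean squared error overcharges large errors, so we aim to control the whole distribution of the error. Define

$$
s_\tau=\max\Big\{\frac1{n\tau^2},\frac1{m\tau}\Big\},\qquad d_\tau=\min\{d,\tau^{-2}\},\qquad p(\tau)=d_\tau s_\tau .
$$

A private learner cannot resolve a coordinate of size $\tau$ that is observed with probability below $s_\tau$. The parameter ball has room for about $d_\tau$ such coordinates. Errors of size $\tau$ should therefore be unavoidable on a set of mass $p(\tau)$, and the optimal policy may visit this set $C$ times as often. If $\Sigma\succeq\lambda I$, this construction also needs $s_\tau\ge\lambda$. These considerations suggest the rate

$$
\mathfrak R=\sup_{0<\tau\le\bar\tau}\psi(\tau)\min\{1,Cp(\tau)\},\qquad
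\bar\tau=\min\Big\{1,\max\Big(\frac1{\sqrt{\lambda n}},\frac1{\lambda m}\Big)\Big\}.\tag{4}
$$

Attaining it takes two ingredients: the tail bound $p(\tau)$ at all scales, and the removal of errors much larger than $\bar\tau$.

### 3.2 Proposed Framework: Multiscale Private Reward Learning

Let $n\ge6$ and $\rho\in(0,1)$. Set

$$
\ell=\log\frac{100n}\rho,\quad J=\lceil\log_2n\rceil,\quad N=\Big\lfloor\frac n{J+3}\Big\rfloor,\quad
\omega=\min\big\{1,\ \ell^4\sqrt{\log(e/\delta)}\,\bar\tau\big\}.
$$

Then $N\ge n/(K\ell)$. Split the data into $J+3$ disjoint batches of size $N$. The constants $c_*\in(0,1)$ and $K_*\ge1$ below depend only on $B$ and are fixed in the proof of Lemma 3.

For responses $Y$ on a batch, let $\mathsf{Reg}(Y)$ be the last iterate $\theta_T$ of

$$
\theta_0=0,\qquad \theta_{t+1}=\theta_t+P_N\big[z\operatorname{clip}_H(Y-\langle\theta_t,z\rangle)\big]+\xi_t .
$$

Here $T=\lceil2\ell/\lambda\rceil$ and $H=\kappa^{-1}+(2B+1)^2$. The $\xi_t$ are independent $\mathcal N(0,\varsigma^2I)$ vectors with $\varsigma^2=18TH^2\log(e/\delta)/(N\varepsilon)^2$.

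**Algorithm 1.**

*Step 1: Private pilot.* For $j=1,\dots,J$, put $\tau_j=B2^{-j}$, $\alpha_j=2^{-j}/15$ and $k_j=\lceil16\ell/\alpha_j^2\rceil$, and do the following.

1. If $d\le k_j$, let $\Gamma_j=I_d$. Otherwise draw $\Gamma_j\in\mathbb R^{k_j\times d}$ with independent $\mathcal N(0,1/k_j)$ entries.
2. Let $\mathcal F_j$ consist of the functions $z\mapsto\operatorname{clip}_B\langle v,\Gamma_jz\rangle$, where $v$ ranges over a minimal $B\alpha_j$-net of the radius-$2B$ ball in $\mathbb R^{\min(d,k_j)}$.
3. On batch $j$, compute $U(f)=\max_{f'\in\mathcal F_j}\Phi(f,f')$, where
$$\Phi(f,f')=P_N\Big[\mathbf 1\{|f'-f|>\tfrac45\tau_j\}\operatorname{sgn}(f'-f)\Big(y-\sigma\big(\tfrac{f+f'}2\big)\Big)\Big].$$
4. Sample $g_j\in\mathcal F_j$ with probability proportional to $e^{-N\varepsilon U(g_j)/4}$.

Combine the scales by

$$\bar g_0=0,\qquad\bar g_j=\bar g_{j-1}+\operatorname{clip}_{3\tau_j}(g_j-\bar g_{j-1}),\qquad g=\operatorname{clip}_B\bar g_J .$$

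*Step 2: Private correction.* If $\omega>c_*$, set $\hat\theta=0$. Otherwise define

$$Y=g(z)+\frac{y-\sigma(g(z))}{\sigma'(g(z))},\qquad\chi(z)=\tfrac12-\sigma(g(z)).$$

Compute $\theta^{(1)}$ and $\theta^{(2)}$ by running $\mathsf{Reg}(Y)$ on two of the remaining batches. On the last batch, compute

$$\hat\theta=\mathsf{Reg}\Big(Y-\chi(z)\big(\langle\theta^{(1)},z\rangle-g(z)\big)\big(\langle\theta^{(2)},z\rangle-g(z)\big)\Big).$$

*Step 3: Policy derivation.* Put $w=K_*\omega\sqrt{2\ell+\log C}$ and

$$\hat f(z)=\operatorname{clip}_B\Big(\langle\hat\theta,z\rangle+\operatorname{clip}_w\big(g(z)-\langle\hat\theta,z\rangle\big)\Big).$$

Define the reward

$$
\hat r(x,a)=\mathbb E_{a'\sim\pi_0(\cdot|x)}\hat f\big(\phi(x,a)-\phi(x,a')\big).\tag{5}
$$

Output the maximizer of $V_\eta(\cdot\,;\hat r)$ over policies with $\pi\le C\pi_0$, namely

$$
\hat\pi(a|x)=\pi_0(a|x)\min\big\{C,\ e^{\eta\hat r(x,a)}/Z(x)\big\},\tag{6}
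$$

where $Z(x)$ normalizes. This step does not require $d_0$.

**Proposition 1 (Privacy).** Algorithm 1 is $(\varepsilon,\delta)$-DP. If $\lambda\le1/m$, it does not depend on $\delta$ and is $(\varepsilon,0)$-DP.

*Proof.* Fix all earlier releases. Each score $U$ has sensitivity $2/N$, and each update of $\mathsf{Reg}$ has sensitivity $2H/N$. By Section 2.2, the mechanism applied to each batch is private. A record belongs to at most one batch, and later steps see it only through that batch's output. If $\lambda\le1/m$, then $\omega=1$ and Step 2 reads no data. $\square$

## 4 Theoretical Analysis

**Assumption 1 (Sampling).** Records are i.i.d., with $x\sim d_0$, actions drawn independently from $\pi_0(\cdot|x)$, and Bradley–Terry labels.

**Assumption 2 (Linear reward).** $r^*=\langle\theta^*,\phi\rangle$, with $\|\phi\|\le1/2$, $\|\theta^*\|\le B$ and $B\ge1$.

**Assumption 3 (Conditioning).** $\Sigma\succeq\lambda I_d$ for a known $\lambda\ge0$.

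**Assumption 4 (Single-policy coverage).** $\pi^*\le C\pi_0$ on the support of $d_0$, for a known $C\ge1$.

The assumptions of Cho and Sun imply these. They require $\lambda>0$ and coverage of a whole policy class. Since $\operatorname{tr}\Sigma=2\,\mathbb E_x\operatorname{tr}\operatorname{Cov}_{\pi_0}(\phi)\le1/2$, necessarily $\lambda\le1/(2d)$. Assumption 4 always holds with $C=e^{\eta B}$.

### 4.1 Upper Bound on the Suboptimality Gap

**Lemma 2 (Utility of the pilot).** Under Assumptions 1–2, with probability at least $1-\rho/4$,

$$P(|g-f^*|>\tau)\le K\ell^3p(\tau)\qquad\text{for all }\tau>0 .$$

**Proof sketch.** At resolution $\tau$, projection leaves a class of log-cardinality $\widetilde O(d_\tau)$. A candidate that errs on mass $q$ loses its test against a good candidate by about $q\tau$. That test has variance at most $q/N$ and sensitivity $2/N$. $\square$

**Lemma 3 (Utility of the correction).** Under Assumptions 1–3, there is an event $\mathcal E$ of probability at least $1-\rho/2$, contained in the event of Lemma 2, such that for every fixed $\|v\|\le1$ and $\nu\ge1$,

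$$\mathbb P\Big(\mathcal E\cap\big\{|\langle v,\hat\theta-\theta^*\rangle|>K_*\omega\sqrt\nu\big\}\Big)\le6e^{-\nu}.$$

**Proof sketch.** Under the regression weights, the pilot error behaves as if it had size $\omega^{1/3}$. For one linearization this gives a bias bound of $\omega^{2/3}$, which is too large. The product of two independent estimates removes the quadratic Taylor term and leaves bias of order $\omega$. $\square$

**Theorem 4 (Upper bound).** Under Assumptions 1–4, for every $n\ge6$, $d\ge1$ and $\eta>0$, with probability at least $1-\rho$,

$$\Delta_\eta(\hat\pi)\le K\ell^{12}(\ell+\log C)\log(e/\delta)\ \mathfrak R .$$

With $\rho=1/n$, the same bound holds in expectation. If $\lambda\le1/m$, the factor $\log(e/\delta)$ can be omitted.

The linear reward $\hat\theta$ and its ordinary Gibbs policy already improve on (1), with no coverage assumption.

**Theorem 5 (Upper bound without coverage).** Under Assumptions 1–3 with $\lambda>0$, the policy $\pi_{\hat\theta}\propto\pi_0e^{\eta\langle\hat\theta,\phi\rangle}$ satisfies, with probability at least $1-\rho$,

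$$\Delta_\eta(\pi_{\hat\theta})\le K\ell^9\log(e/\delta)\ \eta\Big\{\frac1{\lambda n}+\frac1{(\lambda m)^2}\Big\}.$$

### 4.2 Minimax Lower Bound on the Suboptimality Gap

Let $R_n(\varepsilon,\delta)=\inf\sup\mathbb E\Delta_\eta$. The infimum is over $(\varepsilon,\delta)$-DP algorithms, and the supremum is over instances satisfying Assumptions 1–4.

**Theorem 6 (Minimax lower bound).** Let $d\ge2$, $0\le\lambda\le1/(4d)$, $2\le C\le1+e^{\eta B/2}$ and $0\le\delta\le\varepsilon$. For every $n\ge1$,

$$R_n(\varepsilon,\delta)\ge10^{-4}\,\mathfrak R .$$

This remains true if $d_0$ is known and privacy is required only for changes of one label.

**Proof sketch.** We hide about $d_\tau$ signs in rarely sampled actions that the optimal policy uses often. Additional contexts enforce $\Sigma\succeq\lambda I$. When $\tau\le\bar\tau$, each sign is misidentified with constant probability. $\square$

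Some upper restriction on $C$ is necessary, because the class of instances stops growing at $C=e^{\eta B}$. Our instances satisfy Assumption 3, whereas the privacy construction of Cho and Sun has a covariance of rank one.

### 4.3 Rate-optimality

**Corollary 7 (Minimax rate).** The quantity $\mathfrak R$ equals (2). Under the conditions of Theorem 6, with $n\ge6$ and $\delta>0$,

$$10^{-4}\,\mathfrak R\le R_n(\varepsilon,\delta)\le\widetilde O(\mathfrak R).$$

If $\lambda\le1/m$, this also holds for $\delta=0$, with no $\delta$ in the logarithms.

**Fixed regularization.** Fix $\eta$ and take any $C\ge2$. Apply the lower bound with coverage $2$ and the upper bound with coverage $e^{\eta B}$. Since $1/\lambda\ge d$, the rate becomes

$$
\min\Big\{\frac dn,\frac1{\sqrt n}\Big\}+\min\Big\{1,\ m^{-2/3},\ \frac{\sqrt d}m,\ \frac d{\lambda m^2}\Big\}.\tag{7}
$$

The privacy terms compare as follows.

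| Range of $m=n\varepsilon$ | Earlier lower bound | Minimax privacy term | Earlier upper bound (1) |
|---|---|---|---|
| $1\le m\le d$ | $1/m$ | $m^{-2/3}$ | $d/(\lambda m)^2$ |
| $d\le m\le d^{3/2}$ | $d/m^2$ | $m^{-2/3}$ | $d/(\lambda m)^2$ |
| $d^{3/2}\le m\le\sqrt d/\lambda$ | $d/m^2$ | $\sqrt d/m$ | $d/(\lambda m)^2$ |
| $m\ge\sqrt d/\lambda$ | $d/m^2$ | $d/(\lambda m^2)$ | $d/(\lambda m)^2$ |

In the last row the privacy term is at least $d^2/m^2$, so privacy does worsen the dependence on dimension. In that row it falls below $d/n$ only when $n\ge1/(\lambda\varepsilon^2)$.

The statistical term in (7) is below $d/n$ when $n<d^2$. This reflects the fixed radius $B$, which the earlier lower bound does not track.

**Weak regularization.** For large $\eta$, $\lambda=0$ and $m\ge Cd^{3/2}$, the privacy term is $A_{\rm p}=Cd/m$. Taking the square root of the squared-error term would give only $(C\sqrt d/m)^{1/2}$.

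**Poor coverage.** When $C\lambda d\ge1$, every $\tau\le\bar\tau$ has $Cds_\tau\ge1$. The dimension then disappears from (4).

**Proposition 8 (Polynomial time for fixed $\eta$).** Fix $\eta$ and let $\delta>0$. Under Assumptions 1–3, an $(\varepsilon,\delta)$-DP reward estimator computable in polynomial time yields a policy whose expected gap is at most (7), up to a constant depending on $(B,\eta)$ and powers of $\log(nd/\delta)$.

## 5 Discussion and Conclusion

Separating private reward learning from policy derivation loses at most logarithmic factors in the minimax sense. The pair $(g,\hat\theta)$ can be released once and reused for any $\eta$ and $C$ at no further privacy cost.

Several questions remain. The pilot searches a large finite class, and we do not know whether (2) is attainable in polynomial time when $\eta$ and $C$ grow. The constants depend exponentially on $B$, as they do in Cho and Sun's analysis, and we have not optimized the logarithms. The method needs valid values of $\lambda$ and $C$. We also leave open the rate under pure DP when $\lambda>1/m$.

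# Supplementary Materials

## A Proofs

The standard inequalities (F1)–(F5) and Lemma 9 are collected in Section B.

### A.1 Proof of Lemma 2

In Steps 1–3 we fix $j$ and drop it from $\tau_j,\alpha_j,\Gamma_j,\mathcal F_j$. Put $\nu=\log|\mathcal F|+\ell$. The volumetric bound $|\mathcal F|\le(1+4/\alpha)^{\min(d,k_j)}$ and $2^j\le2n$ give $\nu\le K\ell^2d_\tau$.

**Step 1. A good candidate.** Fix $\|z\|\le1$ and apply (F1) to the two vectors $\theta^*/B\pm z$. By polarization and the parallelogram law, with probability at least $1-4e^{-2\ell}$,

$$|\langle\Gamma\theta^*,\Gamma z\rangle-f^*(z)|\le B\alpha,\qquad\|\Gamma\theta^*\|\le2B,\qquad\|\Gamma z\|\le2 .$$

These inequalities are trivial if $\Gamma=I$. Let $f^\circ\in\mathcal F$ correspond to a net point nearest to $\Gamma\theta^*$. On the above event, $|f^\circ(z)-f^*(z)|\le3B\alpha=\tau/5$.

Put $\mathcal B=\{|f^\circ-f^*|>\tau/5\}$. By Fubini's theorem and Markov's inequality, $P(\mathcal B)\le1/n$ except with probability $4ne^{-2\ell}\le e^{-\ell}$. Condition on such a $\Gamma$.

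**Step 2. The tests.** For $f\in\mathcal F$, let $D_f=\{|f-f^\circ|>4\tau/5\}$. On $D_f\setminus\mathcal B$,

$$\operatorname{sgn}(f^\circ-f)\Big(f^*-\frac{f+f^\circ}2\Big)\ge\frac{2\tau}5-\frac\tau5=\frac\tau5 .$$

All these functions take values in $[-B,B]$, where $\sigma'\ge\kappa$. Since $\kappa\tau\le1$,

$$\mathbb E\,\Phi(f,f^\circ)\ge\frac{\kappa\tau}5P(D_f)-\frac2n .$$

The summands lie in $[-1,1]$ and have second moment at most $P(D_f)$. By (F2) and a union bound, with probability at least $1-e^{-\ell}$, every $f\in\mathcal F$ satisfies

$$
\Phi(f,f^\circ)\ge\frac{\kappa\tau}5P(D_f)-\frac2n-\sqrt{\frac{2P(D_f)\nu}N}-\frac{2\nu}N
\ge\frac{\kappa\tau}{10}P(D_f)-\frac{K\nu}{N\tau}.\tag{8}
$$

**Step 3. Selection.** Since $\Phi$ is antisymmetric, (8) gives $U(f^\circ)\le K\nu/(N\tau)$. The sampling probabilities imply $U(g_j)\le U(f^\circ)+4\nu/(N\varepsilon)$, except with probability $|\mathcal F|e^{-\nu}=e^{-\ell}$. Combining this with $\Phi(g_j,f^\circ)\le U(g_j)$ and (8),

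$$
P(|g_j-f^*|>\tau)\le P(D_{g_j})+\frac1n\le K\nu\Big(\frac1{N\tau^2}+\frac1{N\varepsilon\tau}\Big)\le K\ell^3p(\tau).\tag{9}
$$

This holds for all $j$ except with probability $3Je^{-\ell}\le\rho/4$.

**Step 4. Combining scales.** Put $g_0=0$ and $\tau_0=B$. Suppose $|g_i(z)-f^*(z)|\le\tau_i$ for all $i\le j$; for $i=0$ this is automatic. Then $|g_i(z)-g_{i-1}(z)|\le3\tau_i$ for $1\le i\le j$, so $\bar g_j(z)=g_j(z)$ by induction. Later updates total at most $3\sum_{i>j}\tau_i\le3\tau_j$. Hence $|g(z)-f^*(z)|\le4\tau_j$.

The function $p$ is decreasing and satisfies $2p(\tau)\le p(\tau/2)\le16p(\tau)$. Summing (9) over $i\le j$ therefore gives

$$P(|g-f^*|>4\tau_j)\le K\ell^3p(\tau_j).$$

The claim follows for $4\tau_J\le\tau<2B$ by choosing $j$ with $4\tau_j\le\tau<8\tau_j$. For $\tau\ge2B$ the probability is zero. For $\tau<4\tau_J\le4B/n$ we have $p(\tau)\ge(4B)^{-3}$, so the claim is trivial. $\square$

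### A.2 Proof of Lemma 3

If $\omega>c_*$, then $\hat\theta=0$ and the claim holds for any $K_*\ge B/c_*$. Assume $\omega\le c_*$. The constants $K$ below do not depend on $c_*$, which we take small enough for finitely many conditions to hold.

The definitions of $\omega$ and $\varsigma$ give

$$
\frac1n\le\frac{\lambda\omega^2}{\ell^8},\qquad\frac1m\le\frac{\lambda\omega}{\ell^4},\qquad\frac1N+\varsigma^2\le\frac{K\lambda\omega^2}\ell,\qquad\max\{T,d\}\le n.\tag{10}
$$

Put $b=f^*-g$, $u=\omega^{1/3}$ and $\Psi(t)=\min\{t^3,t^4\}$.

**Step 1. Good designs.** Condition on a pilot satisfying Lemma 2. We have $|b|\le2B$ and $p(\tau)\le1/(n\tau^4)+1/(m\tau^3)$. A dyadic decomposition gives

$$
\mathbb E_P\Psi\Big(\frac{|b|}u\Big)\le\Psi\Big(\frac{\tau_J}u\Big)+\sum_{j=0}^J\Psi\Big(\frac{2\tau_j}u\Big)P(|b|>\tau_j)
\le K\ell^4\Big(\frac1{nu^4}+\frac1{mu^3}\Big)\le K\lambda .
$$

The last inequality uses (10) and $u^4\ge\omega^2$.

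Apply (F2) to $\Psi(|b|/u)\in[0,K/\omega]$. Apply (F3) to $\Sigma^{-1/2}zz^\top\Sigma^{-1/2}\preceq\lambda^{-1}I$. By (10), except with probability $6e^{-\ell}$, each of the last three batches satisfies

$$
P_N\Psi(|b|/u)\le K\lambda,\qquad\tfrac12\Sigma\preceq S:=P_Nzz^\top\preceq2\Sigma.\tag{11}
$$

Condition also on the vectors $z$ in these batches, and assume (11).

**Step 2. Weighted moments of the pilot error.** Call a weight vector $h$ on a batch *admissible* if $\|h\|_\infty\le2/\lambda$ and $\|h\|_N^2\le2/\lambda$. Split the batch according to whether $|b|\le u$. For $q\in\{2,3\}$,

$$P_N\big[|h|(|b|/u)^q\big]\le\|h\|_N\big(P_N\Psi(|b|/u)\big)^{1/2}+\|h\|_\infty P_N\Psi(|b|/u)\le K .$$

The same split gives

$$P_N\big[h^2(b/u)^2\big]\le\|h\|_N^2+\|h\|_\infty^2P_N\Psi(|b|/u)\le K/\lambda .$$

Thus every admissible $h$ satisfies

$$
P_N|hb^2|\le Ku^2,\qquad P_N|hb^3|\le Ku^3,\qquad\|hb\|_N\le Ku/\sqrt\lambda.\tag{12}
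$$

**Step 3. The unclipped iteration.** Until Step 6, consider all three regressions with $\operatorname{clip}_H$ removed, using the same noise vectors. In each batch the response has the form $f^*+\mu+\zeta$, where

$$\zeta=\frac{y-\sigma(f^*)}{\sigma'(g)}$$

and $\mu$ does not depend on that batch's labels or noise. Put $G_t=\sum_{i<t}(I-S)^i$. Since $S\preceq I$, we have $0\preceq G_t\preceq S^{-1}$, and $G_t$ commutes with $S$. Unrolling the iteration gives

$$
\theta_t=\theta^*-(I-S)^t\theta^*+G_tP_N[\mu z]+W_t,\qquad
W_t=G_tP_N[\zeta z]+\sum_{i<t}(I-S)^{t-1-i}\xi_i.\tag{13}
$$

By the choice of $T$ and (10),

$$
\|\theta^*-(I-S)^t\theta^*\|\le B,\qquad\|(I-S)^T\theta^*\|\le Be^{-\ell}\le B\lambda\omega^2.\tag{14}
$$

Suppose $\|v\|_{\Sigma^{-1}}^2\le1/\lambda$, as holds whenever $\|v\|\le1$. Then $h=v^\top G_tz$ is admissible, because $|h|\le\|v\|_{S^{-1}}\|z\|_{S^{-1}}$ and $\|h\|_N^2\le\|v\|_{S^{-1}}^2$. Moreover $\langle v,G_tP_N[\mu z]\rangle=P_N[h\mu]$.

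The variables $\zeta$ are independent, centered and bounded by $1/\kappa$. The Gaussian part of $W_t$ has covariance at most $\varsigma^2S^{-1}$. Hoeffding's lemma and (10) give, for every fixed $a\in\mathbb R^d$ and $\nu>0$,

$$
\mathbb P\Big(|\langle a,W_t\rangle|>K\omega\sqrt{\lambda\nu/\ell}\ \|a\|_{\Sigma^{-1}}\Big)\le2e^{-\nu}.\tag{15}
$$

The processes $W^{(1)},W^{(2)},W^{(3)}$ of the three batches are independent, since none involves $\mu$.

**Step 4. The first two regressions.** Taylor's theorem and $\sigma''=\sigma'(1-2\sigma)$ show that here

$$\mu=\chi b^2+\mathrm{rem},\qquad|\mathrm{rem}|\le K|b|^3 .$$

By (12), $|\langle v,G_tP_N[\mu z]\rangle|\le Ku^2$ whenever $\|v\|_{\Sigma^{-1}}^2\le1/\lambda$. By duality, $\|G_tP_N[\mu z]\|_\Sigma\le K\sqrt\lambda u^2$. Together with (14), this gives, for $k=1,2$,

$$
\theta^{(k)}=\theta^*+\beta_k+W_T^{(k)},\qquad\|\beta_k\|_\Sigma\le K\sqrt\lambda\,u^2,\qquad\|\beta_k\|\le Ku^2.\tag{16}
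$$

The vectors $\beta_k$ are nonrandom under our conditioning.

Let $\mathcal E_1$ be the event that $|\langle W_t^{(k)},z\rangle|\le1/2$ for $k=1,2$, all $t\le T$ and all $z$ in the three batches. By (15), it fails with probability at most $12n^2e^{-\ell/(K\omega^2)}\le e^{-\ell}$. On $\mathcal E_1$, every iterate of the first two regressions satisfies

$$
|\langle\theta_t,z\rangle|\le B+Ku^2+\tfrac12\le B+1\tag{17}
$$

at all these points $z$.

**Step 5. The third regression.** On the last batch, put $b_k=b+\langle\beta_k,z\rangle$ and $w_k=\langle W_T^{(k)},z\rangle$. Then $\langle\theta^{(k)},z\rangle-g=b_k+w_k$, and

$$\mu=\mathrm{rem}+\chi(b^2-b_1b_2)-\chi b_2w_1-\chi(b_1+w_1)w_2 .$$

Fix $\|v\|\le1$ and $t\le T$, and let $h=v^\top G_tz$. We bound the four terms of $P_N[h\mu]$.

The first is at most $Ku^3=K\omega$, by (12). For the second, (11), (12) and (16) give

$$
P_N|h(b^2-b_1b_2)|\le\|hb\|_N\big(\|\beta_1\|_S+\|\beta_2\|_S\big)+\|h\|_\infty\|\beta_1\|_S\|\beta_2\|_S\le K(u^3+u^4)\le K\omega .
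$$

Up to sign, the last two terms are $\langle a_1,W_T^{(1)}\rangle$ and $\langle a_2,W_T^{(2)}\rangle$, where

$$a_1=P_N[h\chi b_2z],\qquad a_2=P_N[h\chi(b_1+w_1)z].$$

For any weights $h'$, Cauchy–Schwarz gives $\|P_N[h'z]\|_{S^{-1}}\le\|h'\|_N$. Since $|b_k|\le K$, we obtain $\|a_1\|_{\Sigma^{-1}}\le K/\sqrt\lambda$. The same bound holds for $a_2$ whenever $\|w_1\|_\infty\le1/2$, which is a condition on $W^{(1)}$ alone and is implied by $\mathcal E_1$.

Apply (15) three times: to $\langle a_1,W_T^{(1)}\rangle$, to $\langle a_2,W_T^{(2)}\rangle$ conditionally on $W^{(1)}$, and to $\langle v,W_t^{(3)}\rangle$. By (13),

$$
\mathbb P\Big(\mathcal E_1\cap\Big\{\big|\langle v,\theta_t-\theta^*+(I-S)^t\theta^*\rangle\big|>K\omega\big(1+\sqrt{\nu/\ell}\big)\Big\}\Big)\le6e^{-\nu}.\tag{18}
$$

**Step 6. Clipping is inactive.** Use (18) with $\nu=4\ell$, for every $t\le T$ and every $v=z$ in the last batch. Outside a further event of probability at most $6n^2e^{-4\ell}\le e^{-\ell}$, the third regression also satisfies $|\langle\theta_t,z\rangle|\le B+1$.

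We have $|Y|\le B+1/\kappa$. By (17), the correction to $Y$ is at most $(2B+1)^2/2$ in absolute value. Every residual in all three regressions is therefore at most

$$2B+1+\kappa^{-1}+(2B+1)^2/2\le H .$$

By induction over iterations and batches, the actual and unclipped iterates coincide.

Let $\mathcal E$ be the intersection of all the good events. It does not depend on $v$, and it fails with probability at most $\rho/4+8e^{-\ell}\le\rho/2$. Apply (18) at $t=T$, use (14), and integrate over the pilot and the designs. This proves the lemma for large enough $K_*$. $\square$

### A.3 Proof of Theorem 4

We repeatedly use $\psi(at)\le a^2\psi(t)$ for $a\ge1$. Taking $\tau=n^{-1/2}$ in (4) gives $\mathfrak R\ge\psi(n^{-1/2})$. Hence

$$
\psi(2B)/n\le K\mathfrak R,\qquad\psi(1/n)\le\mathfrak R.\tag{19}
$$

**Step 1. Removing large errors.** Let $\mathcal Z=\{z:|\langle\hat\theta-\theta^*,z\rangle|>w\}$. Lemma 3 and Fubini's theorem give $\mathbb E[\mathbf 1_{\mathcal E}P(\mathcal Z)]\le6e^{-2\ell}/C$. By Markov's inequality, with probability at least $1-\rho$, the event $\mathcal E$ holds and $P(\mathcal Z)\le1/(Cn)$. We work on this event.

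Off $\mathcal Z$, the interval $\langle\hat\theta,z\rangle\pm w$ contains $f^*(z)$. Projection onto an interval containing $f^*(z)$ cannot increase the error. With $\Lambda=2w/\bar\tau\ge1$, it follows that off $\mathcal Z$,

$$|\hat f-f^*|\le\min\{|g-f^*|,2w\}\le\Lambda\min\{|g-f^*|,\bar\tau\}.$$

**Step 2. Change of measure at each scale.** Let $Q\le CP$ be any probability law, possibly dependent on the data. Put $t_j=\bar\tau2^{-j}$. By Lemma 2, (4) and (19),

$$
\int\psi\big(\min\{|g-f^*|,\bar\tau\}\big)\,dQ\le\psi(t_J)+\sum_{j=1}^J\psi(2t_j)\min\{1,KC\ell^3p(t_j)\}\le K\ell^4\,\mathfrak R .
$$

The set $\mathcal Z$ contributes at most $\psi(2B)/n$ to $\int\psi(|\hat f-f^*|)\,dQ$. Therefore

$$\int\psi(|\hat f-f^*|)\,dQ\le K\Lambda^2\ell^4\,\mathfrak R .$$

**Step 3. Conclusion.** By Assumption 4, $\pi^*$ is feasible in the problem defining $\hat\pi$, so Lemma 9 applies. Under both $Q_{\hat\pi}$ and $Q_{\pi^*}$, the law of $z$ is at most $CP$. Thus $\Delta_\eta(\hat\pi)\le K\Lambda^2\ell^4\mathfrak R$, where

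$$\Lambda^2\le K\ell^8(\ell+\log C)\log(e/\delta).$$

If $\lambda\le1/m$, then $\omega=\bar\tau=1$ and $\Lambda^2\le K(\ell+\log C)$.

Lemma 9 also gives the deterministic bound $\Delta_\eta(\hat\pi)\le4\psi(2B)$. With $\rho=1/n$, the claim in expectation follows from (19). $\square$

### A.4 Proof of Theorem 5

Put $\mathrm{err}(z)=\langle\hat\theta-\theta^*,z\rangle$ and $a=2K_*\omega$. The inequality of Lemma 3 is trivially true for $0<\nu<1$ as well. Hence, for each $z$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\mathrm{err}(z)^2/a^2}\big]\le1+\int_0^\infty e^t\cdot6e^{-4t}\,dt=3 .$$

The law $Q_{\pi^*}$ is nonrandom. By Fubini's theorem and Markov's inequality, $\int e^{\mathrm{err}^2/a^2}dQ_{\pi^*}\le6/\rho$ with probability at least $1-\rho$.

For $\hat f=\langle\hat\theta,\cdot\rangle$, the reward (5) differs from $\langle\hat\theta,\phi\rangle$ by a function of $x$, so $\pi_{\hat\theta}$ maximizes its value. Write $\Delta=\Delta_\eta(\pi_{\hat\theta})$. Lemma 9(i), (F4) and (3) give

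$$\Delta\le a\sqrt{2\big(1+\log(6/\rho)\big)\,\eta\Delta}.$$

Thus $\Delta\le K\eta\omega^2\ell$, and the definition of $\omega$ completes the proof. $\square$

### A.5 Proof of Theorem 6

Fix $0<\tau\le\bar\tau$. Then $\tau\le1$ and $s_\tau\ge\lambda$. Put

$$k=\min\{d-1,\lfloor\tau^{-2}\rfloor\}\ge d_\tau/2,\qquad q=\min\{1,Cks_\tau\}\ge\tfrac12\min\{1,Cp(\tau)\}.$$

**Step 1. Hard instances.** There are two actions, $+$ and $-$, with $\phi(x,\pm)=\pm z_x/2$. Let $e_1,\dots,e_d$ be the standard basis. The contexts are as follows.

| Context | Probability | $z_x$ | $\pi_0(+\mid x)$ |
|---|---|---|---|
| $x_j$, $j\le k$ | $q/(2k)$ | $(e_j+e_d)/\sqrt2$ | $1/C$ |
| $x_j'$, $j\le d$ | $2\lambda$ | $e_j$ | $1/2$ |
| $x_0$ | $1-q/2-2\lambda d\ge0$ | $0$ | $1/2$ |

The second row contributes exactly $\lambda I$ to $\Sigma$. Every action has reference probability at least $1/C$, so every policy satisfies the coverage bound.

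For $v\in\{\pm1\}^k$, let

$$\theta_v=\sqrt2\Big(\frac{\log(C-1)}\eta\,e_d+\frac\tau6\sum_{j\le k}v_je_j\Big).$$

The restriction on $C$ and $k\tau^2\le1$ give $\|\theta_v\|^2\le B^2/2+1/18\le B^2$. All four assumptions therefore hold. The shift along $e_d$ cancels the reference odds, so the optimal policy satisfies

$$\pi_v^*(+|x_j)=\sigma(\eta\tau v_j/6).$$

**Step 2. From the gap to sign errors.** Given an output $\pi$, set $\hat v_j=1$ if $\pi(+|x_j)\ge1/2$, and $\hat v_j=-1$ otherwise. We use the following calculation of Cho and Sun. If $\hat v_j\ne v_j$, convexity of KL in its first argument shows that the divergence at $x_j$ is at least

$$\mathrm{KL}\big(\mathrm{Bern}(\tfrac12)\,\|\,\mathrm{Bern}(\sigma(\eta\tau/6))\big)=\log\cosh(\eta\tau/12).$$

Since $\log\cosh t\ge\frac14\min\{t^2,t\}$ for $t\ge0$, identity (3) gives

$$
\Delta_\eta(\pi)\ge\frac q{2k}\cdot\frac{\psi(\tau)}{576}\sum_{j\le k}\mathbf 1\{\hat v_j\ne v_j\}.\tag{20}
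$$

**Step 3. Each sign is hard to determine.** Flipping $v_j$ changes the label law only when the context is $x_j$ or $x_j'$ and the two actions differ. This event has probability at most $q/(kC)+\lambda\le2s_\tau$. On it, the logit changes by at most $\tau/2$.

Bernoulli laws whose logits differ by $t$ have total variation distance at most $|t|/4$ and KL divergence at most $t^2/8$. The two single-record laws therefore satisfy

$$\mathrm{TV}\le s_\tau\tau/4,\qquad\mathrm{KL}\le s_\tau\tau^2/16 .$$

If $s_\tau=1/(n\tau^2)$, Pinsker's inequality bounds the total variation between the dataset laws, and hence between the output laws, by $1/\sqrt{32}<1/2$.

If $s_\tau=1/(m\tau)$, couple the datasets with identical contexts and actions and maximally coupled labels. They differ in at most $ns_\tau\tau/4=1/(4\varepsilon)$ labels in expectation. Changing one label moves the output law by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. By the triangle inequality and convexity, the output laws are again within $1/2$.

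**Step 4. Averaging.** For uniform $v$, Step 3 gives $\mathbb P(\hat v_j\ne v_j)\ge1/4$ for each $j$. By (20), the average gap is at least

$$\frac{q\,\psi(\tau)}{4608}\ge\frac{\psi(\tau)\min\{1,Cp(\tau)\}}{9216}.$$

Taking the supremum over $\tau$ proves the bound. The law $d_0$ does not depend on $v$, and the coupling changes only labels, which proves the last assertion. $\square$

### A.6 Proof of Corollary 7

Only the formula for $\mathfrak R$ remains. For fixed $\tau\le1$, the quantity $\psi(\tau)\min\{1,Cd_\tau s\}\mathbf 1\{s\ge\lambda\}$ is nondecreasing in $s$. Hence $\mathfrak R$ is the larger of the two suprema obtained from $s=1/(n\tau^2)$ and $s=1/(m\tau)$.

**Statistical term.** We maximize

$$\psi(\tau)\min\Big\{1,\frac{Cd}{n\tau^2},\frac C{n\tau^4}\Big\}\quad\text{over }\tau\le\min\{1,(\lambda n)^{-1/2}\}.$$

The minimum equals $1$ while $\tau^2\le\min\{Cd/n,\sqrt{C/n}\}$. Beyond that point the product is nonincreasing, because $\psi(\tau)/\tau^2$ is. The supremum is therefore $\psi(\sqrt{M_{\rm s}})$.

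**Privacy term.** We maximize $\min\{\eta\tau F(\tau),F(\tau)\}$ over $\tau\le\min\{1,1/(\lambda m)\}$, where

$$F(\tau)=\min\Big\{\tau,\frac{Cd}m,\frac C{m\tau^2}\Big\}.$$

The third entry attains the minimum exactly when $\tau\ge t_0:=\max\{d^{-1/2},(C/m)^{1/3}\}$. Both $F$ and $\tau F$ are nondecreasing up to $t_0$ and decreasing afterwards. Both are thus maximized at $\tau_*=\min\{1,1/(\lambda m),t_0\}$, where $F(\tau_*)=\min\{\tau_*,Cd/m\}$. Also

$$F(t_0)=\min\Big\{\frac{Cd}m,\Big(\frac Cm\Big)^{1/3}\Big\},\qquad t_0F(t_0)=\min\Big\{\frac{C\sqrt d}m,\Big(\frac Cm\Big)^{2/3}\Big\}.$$

Minimizing over the three candidates for $\tau_*$ gives $F(\tau_*)=A_{\rm p}$ and $\tau_*F(\tau_*)=M_{\rm p}$. $\square$

### A.7 Proof of Proposition 8

We use noisy gradient descent (Bassily et al., 2014) and output perturbation (Chaudhuri et al., 2011). Here $\widetilde O$ may include $\log d$. If $m<1$, return $\pi_0$. Assume $m\ge1$.

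Let $L_n$ be the average logistic loss, $S$ the second-moment matrix of all $n$ vectors $z$, and $\Theta$ the radius-$B$ ball. Each loss is $1$-Lipschitz, and $\nabla^2L_n\succeq\kappa S$ on $\Theta$. Given the design, $\nabla:=\nabla L_n(\theta^*)$ is centered, lies in the range of $S$, and has covariance at most $S/(4n)$.

**Case 1: $d\le\min\{\sqrt n,m^{2/3}\}$.** Run $T=n^2$ projected gradient steps, with noise calibrated as in Section 2.2 to sensitivity $2/n$. The noisy gradients have second moment at most $G^2$, where $G^2/T=\widetilde O(d/m^2)$.

If $\lambda\ge8\log(nd)\sqrt d/m$, use the strongly convex schedule of (F5). By (F3), $S\succeq\lambda I/2$ except with probability $1/n$. Otherwise use the convex schedule. In either case the output $\tilde\theta\in\Theta$ has expected optimization error $\widetilde O(\min\{\sqrt d/m,d/(\lambda m^2)\}+1/n)$. Furthermore,

$$\tfrac\kappa2\|\tilde\theta-\theta^*\|_S^2\le L_n(\tilde\theta)-\min_\Theta L_n+\|\nabla\|_{S^\dagger}\|\tilde\theta-\theta^*\|_S ,$$

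and $\mathbb E\|\nabla\|_{S^\dagger}^2\le d/n$. Thus $\mathbb E\|\tilde\theta-\theta^*\|_S^2$ is $\widetilde O$ of (7). Set $\xi=0$.

**Case 2: otherwise.** Put $\gamma=n^{-1/2}+m^{-2/3}$. Then (7) is at least $\gamma/2$. Indeed, if $\sqrt n\le m^{2/3}$, its first term is $n^{-1/2}$. If not, $d>m^{2/3}$, and its second term is $m^{-2/3}$ because $1/\lambda\ge d$.

Let $\tilde\theta$ minimize $L_n+\frac\gamma2\|\cdot\|^2$ over $\Theta$. Its optimality condition gives

$$\kappa\|\tilde\theta-\theta^*\|_S^2+\gamma\|\tilde\theta-\theta^*\|^2\le\|\nabla+\gamma\theta^*\|\,\|\tilde\theta-\theta^*\| .$$

Hence $\mathbb E\|\tilde\theta-\theta^*\|_S^2\le K(\gamma+1/(n\gamma))\le K\gamma$.

By strong convexity, $\tilde\theta$ has sensitivity at most $2/(\gamma n)$. Computing it only to distance $1/(\gamma n)$ changes just the constants. Release $\tilde\theta+\xi$ with Gaussian $\xi$ calibrated as in Section 2.2. Since $\operatorname{tr}\Sigma\le1$,

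$$\mathbb E\|\xi\|_\Sigma^2=\widetilde O\big((\gamma m)^{-2}\big)=\widetilde O(\gamma).$$

**Both cases.** Let $\gamma_0=16\log(nd)/n$. We have $\Sigma\preceq2S+\gamma_0I$ except with probability $1/n$. This is trivial if $\gamma_0\ge1$. Otherwise it follows from (F3) applied to $zz^\top+\gamma_0I$, whitened by $\Sigma+\gamma_0I$. Since $\|\tilde\theta-\theta^*\|\le2B$, the quantity $\mathbb E\|\tilde\theta+\xi-\theta^*\|_\Sigma^2$ is $\widetilde O$ of (7).

Use $\hat f=\operatorname{clip}_B\langle\tilde\theta+\xi,\cdot\rangle$ in (5)–(6) with $C=e^{\eta B}$. Lemma 9(ii) bounds the gap by $4\eta e^{\eta B}\|\tilde\theta+\xi-\theta^*\|_\Sigma^2$. $\square$

## B Supporting Lemmas

For a policy $\pi$, let $Q_\pi$ be the law of $(x,a,a')$ with $x\sim d_0$ and, independently given $x$, $a\sim\pi(\cdot|x)$ and $a'\sim\pi_0(\cdot|x)$.

**Lemma 9 (From reward error to policy gap).** Let $\hat f$ be bounded on the unit ball, let $\hat r$ be given by (5), and put $\mathrm{err}=\hat f(z)-f^*(z)$. If $V_\eta(\pi;\hat r)\ge V_\eta(\pi^*;\hat r)$, then

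(i) $\displaystyle\Delta_\eta(\pi)\le\int\mathrm{err}\ d(Q_\pi-Q_{\pi^*})$;

(ii) $\displaystyle\Delta_\eta(\pi)\le2\int\psi(|\mathrm{err}|)\,d(Q_\pi+Q_{\pi^*})$.

*Proof.* Adding the assumed inequality to the definition of the gap gives

$$\Delta_\eta(\pi)\le\int(\hat r-r^*)\,d(Q_\pi-Q_{\pi^*}).$$

This is (i), because $(x,a')$ has the same law under both measures.

For (ii), put $h=\mathrm{err}\cdot\mathbf 1\{|\mathrm{err}|\le1/\eta\}$. The Hellinger–KL inequality and (3) give

$$\int\big(\sqrt{dQ_\pi}-\sqrt{dQ_{\pi^*}}\big)^2\le\mathrm{KL}(Q_\pi\|Q_{\pi^*})=\eta\Delta_\eta(\pi).$$

By Cauchy–Schwarz,

$$
\int h\,d(Q_\pi-Q_{\pi^*})\le\Big(2\eta\Delta_\eta(\pi)\int h^2\,d(Q_\pi+Q_{\pi^*})\Big)^{1/2}\le\frac{\Delta_\eta(\pi)}2+\eta\int h^2\,d(Q_\pi+Q_{\pi^*}).
$$

The rest of the integral in (i) is at most $\int|\mathrm{err}-h|\,d(Q_\pi+Q_{\pi^*})$. Since $\eta h^2+|\mathrm{err}-h|=\psi(|\mathrm{err}|)$, rearranging proves (ii). $\square$

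We use the following published results.

**(F1) Gaussian projection** (Wainwright, 2019, Example 2.11). If $\Gamma$ has $k$ rows of independent $\mathcal N(0,1/k)$ entries, then for fixed $v$ and $0<\alpha<1$,

$$\mathbb P\big(|\|\Gamma v\|^2-\|v\|^2|>\alpha\|v\|^2\big)\le2e^{-k\alpha^2/8}.$$

**(F2) Bernstein's inequality.** Consider $N$ i.i.d. variables with variance at most $V$, each within $M$ of its mean. Each one-sided deviation of their average exceeds $\sqrt{2V\nu/N}+M\nu/N$ with probability at most $e^{-\nu}$.

**(F3) Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $X_1,\dots,X_N$ be i.i.d. $d\times d$ matrices with $0\preceq X_i\preceq MI$ and mean $I$. Each of the inequalities $P_NX\succeq I/2$ and $P_NX\preceq2I$ fails with probability at most $de^{-N/(8M)}$.

**(F4) Weighted Pinsker inequality** (Bolley and Villani, 2005, Theorem 2.1). For probability measures $Q,Q'$ and measurable $h$,

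$$\int|h|\,d|Q-Q'|\le\Big(2\Big(1+\log\int e^{h^2}dQ'\Big)\mathrm{KL}(Q\|Q')\Big)^{1/2}.$$

**(F5) Projected stochastic gradient descent** (Bubeck, 2015, Theorems 6.1–6.2). Consider a convex function on a radius-$B$ ball, with unbiased gradient estimates of second moment at most $G^2$. With suitable step sizes and averaging, $T$ steps give expected optimization error $O(BG/\sqrt T)$. For an $\alpha$-strongly convex function, they give error $O(G^2/(\alpha T))$.
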